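# What Deep Homomorphism Networks Count on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep homomorphism network (DHN) passes node features along finitely many patterns and thereby counts infinitely many larger ones. The model was designed for sparse graphs, but its known characterisation does not use sparsity. We determine which pattern classes, among those closed under induced subgraphs, can be counted by DHNs with a finite pattern set. Counting is meant in the sense of distinguishing power, with node features and unrestricted depth. We give a necessary and sufficient condition for five kinds of input class: all graphs, nowhere dense, bounded degeneracy, bounded expansion, and bounded degree. The five conditions are different. On all graphs, the 2-connected patterns must have bounded size. On classes of bounded expansion, they need only avoid long induced paths. On classes of bounded degeneracy, exactly two further families of obstructions appear. For example, the patterns with no induced $t$-node path can be counted on every class of bounded expansion for all $t$, and on every class of bounded degeneracy exactly when $t\le 9$.

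## 1 Introduction

### 1.1 Background

A common way to measure a graph neural network (GNN) is to ask which patterns it counts. Message-passing GNNs count trees [8, 18], and similar descriptions exist for many stronger models [2, 19].

Maehara and NT [13] introduced the *deep homomorphism network* to detect patterns in large sparse graphs. A layer aggregates node features along the homomorphisms from a pattern set $\mathcal P^\bullet$. They proved that the model has the distinguishing power of the homomorphism numbers from the graphs obtained by gluing members of $\mathcal P^\bullet$ at single nodes. When $\mathcal P^\bullet$ is finite, the 2-connected pieces of these graphs have bounded size.

This leaves open what the model counts on its intended inputs. On a restricted class, small patterns may determine large ones. For bounded degree this is easy to see, because neighbourhoods have bounded size [13, Example 5.8]. Real networks, however, have hubs. Counting every biclique $K_{2,m}$ then requires all moments of the number of common neighbours of a pair of nodes. A DHN keeps no state on pairs, and a small pattern directly supplies only the first few moments. We show that whether it can recover the others depends on the kind of sparsity.

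### 1.2 Our Contribution

Let $\mathcal F$ be a pattern class closed under induced subgraphs. We ask whether, for every input class of a given kind, some finite $\mathcal P^\bullet$ lets the DHN model determine all generalised homomorphism numbers from the connected members of $\mathcal F$. Theorem 4.1 gives the following answer.

| Input classes | Exact condition on the 2-connected members of $\mathcal F$ | Newly countable example |
|---|---|---|
| All graphs | bounded size | trees |
| Nowhere dense | size bounded in terms of clique number | cliques |
| Bounded degeneracy | no long induced paths, no large long thetas, no large roses | bicliques, cographs |
| Bounded expansion | no long induced paths | treedepth at most $q$, for every $q$ |
| Bounded degree | bounded diameter | a path plus a universal node |

Long thetas and roses are explicit graphs, defined in Section 2.1.

The main work lies in the third and fourth rows. There, one finite pattern set counts 2-connected patterns of unbounded size and treewidth, on inputs of unbounded degree. The proof uses two ideas. First, a node that is responsible for boundedly many tuples can apply any non-linear function to their pattern counts, even if it cannot tell the tuples apart. Second, on inputs of bounded degeneracy, a pattern that needs many factors on a tuple with no responsible node contains a long theta or a rose.

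The positive parts of the first and last rows are essentially in [13]. The negative part of the first row follows from standard constructions [7, 15]. To our knowledge, the remaining statements are new.

## 2 Preliminaries

### 2.1 Graphs

Graphs are simple, and finite unless stated otherwise. The length of a path is its number of edges. A class is *hereditary* if it is closed under induced subgraphs. A *block* is a maximal 2-connected subgraph or a bridge. A node set is *connected* if it induces a connected graph. Two node sets are *separated* if they are disjoint and no edge joins them.

A graph is *$r$-short* if its induced paths have length at most $r$. Every connected induced subgraph of such a graph has diameter at most $r$.

A *long $m$-theta* consists of two nodes joined by $m$ internally disjoint paths, each of length at least four.

An *$m$-rose* consists of $m$ cycles of length at least six and one further node $x$, the *pin*, subject to three conditions.

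- The cycles all share a node $g$, the *centre*, or all share an edge at $g$. They are otherwise disjoint.
- The pin has a neighbour on every cycle, but it is not adjacent to $g$ or to any neighbour of $g$.
- There are no other edges.

### 2.2 Sparse Graph Classes

A *level function* is a map $\ell\colon V(G)\to\mathbb N$, with ties allowed. Let $W_r^\ell(v)$ be the set of nodes $z$ joined to $v$ by a path of length at most $r$ on which all levels are at most $\ell(z)$. This set contains $v$. The *weak colouring number* $\mathrm{wcol}_r(G)$ is the minimum of $\max_v|W_r^\ell(v)|$ over injective $\ell$.

The degeneracy of $G$ is $\mathrm{wcol}_1(G)-1$. A class has *bounded expansion* if and only if $\mathrm{wcol}_r$ is bounded on it for each $r$ [20]. Planar graphs and classes of bounded degree or bounded treewidth are examples.

A class is *nowhere dense* if, for each $r$, its members do not contain subdivisions of arbitrarily large cliques with paths of length at most $r$. Such classes have bounded clique number. They include the classes of bounded expansion and those of locally bounded treewidth [14].

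### 2.3 Deep Homomorphism Networks

An input is a rooted graph $G^u$ with features $\mathbf x\colon V(G)\to[0,1]$. For a rooted pattern $F^\bullet$ with continuous maps $\mu_p$, the *generalised homomorphism number* is

$$\hom((F^\bullet,\mu),(G^u,\mathbf x))=\sum_{\pi\in\mathrm{Hom}(F^\bullet,G^u)}\ \prod_{p\in V(F)}\mu_p(\mathbf x_{\pi(p)}).\tag{1}$$

Vector values are multiplied coordinatewise. A layer of a $\mathcal P^\bullet$-DHN replaces the state of $u$ by a continuous function of the numbers (1), taken over $P^\bullet\in\mathcal P^\bullet$ and evaluated on the current states.

We say that $\mathcal F$ is *countable on* a class $\mathcal C$ if some finite $\mathcal P^\bullet$ has the following property. Any two inputs from $\mathcal C$ that no $\mathcal P^\bullet$-DHN distinguishes have the same numbers (1), for all connected $F\in\mathcal F$, all roots, and all $\mu$.

### 2.4 Weisfeiler–Lehman Test

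Let $\mathcal S_s^\bullet$ be the set of connected rooted graphs with at most $s$ nodes. The $\mathcal S_s^\bullet$-WL test starts with the features as colours. Each round refines the colour of $u$ by recording, for every $P^\bullet\in\mathcal S_s^\bullet$, the multiset of colourings of $P$ induced by $\mathrm{Hom}(P^\bullet,G^u)$. The final partition is the *stable colouring*.

Two nodes that no $\mathcal S_s^\bullet$-DHN distinguishes have the same stable colour [13, Theorem D.3]. Indeed, on a finite graph a layer can simulate a round by using indicators of colours as the maps $\mu_p$.

## 3 Pattern Functions

Fix a graph $G=(V,E)$ with features, and let $c$ be its stable colouring for $\mathcal S_s^\bullet$. A *pattern function of size $a$* in $k\ge1$ variables is a linear combination, with any number of terms, of functions

$$(v_1,\dots,v_k)\mapsto\sum_{\substack{\pi\in\mathrm{Hom}(P,G)\\ \pi(p_i)=v_i\ \text{for all } i}}\ \prod_{p\in V(P)}\mu_p(c(\pi(p))).\tag{2}$$

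Here $P$ is connected with at most $a$ nodes, the nodes $p_i$ need not be distinct, and the $\mu_p$ are real functions. We write $[\,\cdot\,]$ for the indicator of a condition. The following rules hold.

- **(R1)** The size does not grow when we sum over a variable, provided that another remains. It also does not grow when we multiply by a function of the colours of the variables, by $[v_i=v_j]$, by $[v_iv_j\in E]$, or by $[v_i=u]$ for a new variable $u$.
- **(R2)** The product of pattern functions of sizes $a$ and $a'$ that share a variable has size $a+a'$. To see this, glue the patterns along the shared variables. Terms that acquire a loop vanish.
- **(R3)** Restricting (2) to injective $\pi$ gives a pattern function of the same size, by Möbius inversion over the quotients of $P$.
- **(R4)** A one-variable pattern function of size at most $s$ is a function of $c$, by stability.

Multiplying many factors by (R2) would need large patterns. The next lemma avoids this, because its bound does not depend on the number $n$ of functions.

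**Lemma 3.1** (Interpolation). *Let $R\subseteq V^k$ contain at most $M$ tuples with any given last entry. Let $f_1,\dots,f_n$ be pattern functions of size $a$ that vanish outside $R$, and let $Ma\le s$. For every $\Phi\colon\mathbb R^n\to\mathbb R$ with $\Phi(0)=0$, the function $\Phi(f_1,\dots,f_n)$ is a pattern function of size $Ma$.*

Sparse graphs supply such relations $R$ through node orderings. An equivariant network cannot in general compute an ordering, but it can compute a good level function.

**Lemma 3.2** (Levels). *Let $r\ge1$, $\mathrm{wcol}_r(G)\le w$, $D=3w$, and $s\ge(D+1)r+1$. There is a level function $\ell$, constant on colour classes, such that $|W_r^\ell(v)|\le 2D^{r^2}$ for all $v$.*

## 4 Theoretical Analysis of the DHN Model on Sparse Graphs

### 4.1 Expressive Power

The following is our main theorem. All proofs are given in full in Appendix B.

**Theorem 4.1.** *Let $\mathcal F$ be a hereditary class, and let $\mathcal F_2$ be the set of its 2-connected members.*

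1. *$\mathcal F$ is countable on the class of all graphs if and only if the graphs in $\mathcal F_2$ have bounded size.*
2. *$\mathcal F$ is countable on every nowhere dense class if and only if, for each $w$, the graphs in $\mathcal F_2$ of clique number at most $w$ have bounded size.*
3. *$\mathcal F$ is countable on every class of bounded degeneracy if and only if there are $r$ and $m$ such that all graphs in $\mathcal F_2$ are $r$-short and $\mathcal F$ contains no long $m$-theta and no $m$-rose.*
4. *$\mathcal F$ is countable on every class of bounded expansion if and only if there is $r$ such that all graphs in $\mathcal F_2$ are $r$-short.*
5. *$\mathcal F$ is countable on every class of bounded degree if and only if the graphs in $\mathcal F_2$ have bounded diameter.*

We say that *$c$ determines $F$* if, for every root of $F$ and all weights $\mu_p$ that depend only on colours, the rooted homomorphism number at $u$ is a function of $c(u)$. The positive parts of items 4 and 3 rest on two lemmas.

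**Lemma 4.2.** *For all $r,w$, the following holds for all sufficiently large $s$. If $\mathrm{wcol}_r(G)\le w$, then $c$ determines every connected $r$-short graph.*

**Lemma 4.3.** *For all $r,m,d$, the following holds for all sufficiently large $s$. If $G$ is $d$-degenerate, then $c$ determines every connected $r$-short graph with no induced long $m$-theta and no induced $m$-rose.*

The second lemma needs a structural result. In a graph with a level function, write $p\to q$ if $pq$ is an edge and $\ell(p)\le\ell(q)$. A node *reaches* itself and every node to which it has a directed path. A set is *closed* if it contains every node that reaches one of its members.

**Lemma 4.4** (Obstructions). *For all $r,w,k,m$ there is $N$ with the following property. Let $F$ be an $r$-short graph of clique number at most $w$, with a level function. Let $A_1,\dots,A_k$ be connected closed sets with empty intersection. Suppose that there are $N$ pairwise disjoint connected closed sets, each of which meets every $A_j$. Then $F$ has an induced long $m$-theta or an induced $m$-rose.*

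*Proof sketch of Theorem 4.1.* By the chain rule of [13], it suffices to count blocks.

For bounded expansion, we take a highest node in the image of the pattern, delete its whole preimage, and recurse on the components. All nodes chosen along a branch lie in $W_r^\ell(z)$ for the last one, $z$. The recursion therefore has bounded depth, and Lemma 3.1 multiplies the contributions of the components.

For bounded degeneracy, we fold the pattern into a structure of bounded treedepth. Lemma 3.1 handles each part whose boundary is reached by a single node. Lemma 4.4 bounds the number of other parts.

The negative results use parity constructions, except for one case of item 2. That case uses tree-like graphs in which the low moments of a path multiplicity agree. $\square$

### 4.2 Relationship with Existing Results

**Example 4.5** (Long cycles). Maehara and NT [13, Section 7] note that DHNs cannot capture arbitrarily long cycles. For a subgraph-closed pattern class and inputs of bounded expansion, this is the only obstacle. By a classical theorem of Dirac, a 2-connected graph with a long path has a long cycle. Hence, for subgraph-closed $\mathcal F$, the conditions in items 4 and 5 both say that the cycles in $\mathcal F$ have bounded length.

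**Example 4.6** (Bounded treedepth). Graphs of treedepth at most $q$ are $2^q$-short. Take two graphs from a class of bounded expansion, and take $s$ large in terms of $q$ and the class. If they have the same multiset of stable colours, then they have the same homomorphism numbers from all these patterns. By Grohe's theorem [12], they satisfy the same counting-logic sentences of quantifier rank $q$.

### 4.3 Application: A Strict Hierarchy

**Corollary 4.7.** *The class of graphs with no induced $t$-node path is countable*

- *on all graphs if and only if $t\le2$;*
- *on every nowhere dense class if and only if $t\le3$;*
- *on every class of bounded degeneracy if and only if $t\le9$;*
- *on every class of bounded expansion for all $t$.*

The induced subgraphs of paths with an added universal node satisfy condition 5 but not condition 4. Thus the five conditions in Theorem 4.1 are pairwise different.

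## 5 Conclusion

We classified the hereditary pattern classes that DHNs count under five standard assumptions on the inputs. On sparse inputs the model counts far more than the graphs glued from its patterns, and the gain depends on the notion of sparsity.

**Limitation.** The results concern distinguishing power. They do not give one trained network for all input sizes. The pattern size $s$ in our proofs is very large, and we do not claim linear running time on degenerate inputs. The negative results use features with arbitrarily many distinct values.

**Future Work.** It would be useful to find small pattern sets for concrete classes such as bicliques. The corresponding classification for networks with states on $k$-tuples, $k\ge2$, remains open.

## A Related Work

**DHNs and homomorphism indistinguishability.** Schönherr et al. [17] characterise the classifiers expressed by sum-aggregation DHNs with connected patterns on inputs of bounded degree. For unrestricted degree they give lower and upper logical bounds. Roberson [16] and Neuen and Seppelt [15] study which homomorphism numbers determine others, including for classes glued at single nodes. In that question the inputs are unrestricted, which corresponds to item 1 of Theorem 4.1.

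**Counting in sparse graphs.** Bressan [6] and Bera et al. [4] study the running time of counting a pattern in degenerate graphs. We borrow their use of reachability in an oriented pattern. The first-order algorithms for bounded expansion [10, 5] use a node ordering or identifiers, which a DHN lacks.

**Sources of techniques.** Lemma 3.2 combines parallel peeling [3] with the usual bound on weak colouring numbers through admissibility [9]. Power sums are used to recover multisets in [13]. The parity constructions adapt those of [7, 16], and the moment matching is the classical Prouhet–Tarry–Escott identity. The induced subgraphs found in Sections B.7 and B.9 are close to the unavoidable 2-connected graphs of [1]. We derive the versions that we need directly.

## B Proofs

In Sections B.3 and B.5, *bounded* means bounded in terms of the parameters of the lemma, independently of $F$, $G$, $\mu$ and $s$. We take $s$ larger than all the bounds that arise.

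### B.1 Proof of Lemma 3.1: Interpolation

The vector $(f_1,\dots,f_n)$ takes finitely many values. Choose a linear functional that is injective on the set of these values together with $0$. Applying it gives one pattern function $f$ of size $a$, and $\Phi(f_1,\dots,f_n)=\phi(f)$ for some $\phi$ with $\phi(0)=0$.

By (R1), (R2) and (R4), the power sums $\sum_{\bar y}f(\bar y,v)^j$ for $1\le j\le M$ are functions of $c(v)$. At most $M$ of the numbers $f(\bar y,v)$ are non-zero. By Newton's identities, $c(v)$ therefore determines the set of non-zero values.

Interpolate $\phi$ on this set and at $0$. This gives coefficients $q_j$, depending only on $c(v)$, such that

$$\phi(f(\bar y,v))=\sum_{j=1}^M q_j(c(v))\,f(\bar y,v)^j .$$

The right-hand side has size $Ma$. $\square$

### B.2 Proof of Lemma 3.2: Levels

Let $S_0=V$. Let $S_{i+1}$ consist of the nodes $v\in S_i$ that have $D+1$ paths to $S_i$, of lengths between $1$ and $r$, which pairwise share only $v$. By (R3), (R4) and induction, each $S_i$ is a union of colour classes.

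We first show that the sets shrink. Let $\lambda$ be an injective level function witnessing $\mathrm{wcol}_r(G)\le w$, and consider the paths of a node $v\in S_{i+1}$. The $\lambda$-highest node of each path lies in $W_r^\lambda$ of both ends. It differs from $v$ on at most $w-1$ of the paths. Hence $v\in W_r^\lambda(v')$ for at least $2w$ nodes $v'\in S_i$, and double counting gives $2w|S_{i+1}|\le w|S_i|$. We may therefore define $\ell(v)=\max\{i:v\in S_i\}$.

Let $Z(v)$ be the set of nodes $z\ne v$ with $\ell(z)\ge\ell(v)$ that are joined to $v$ by a path of length at most $r$ whose inner nodes have level below $\ell(v)$. Breadth-first search gives a tree of such paths, of height at most $r$, with leaf set $Z(v)$. A node $y$ with $D+1$ children in this tree would lie in $S_{\ell(y)+1}$, which is impossible. Thus $|Z(v)|\le D^r$.

Now follow a path witnessing $z\in W_r^\ell(v)$, where $z\neq v$. The first node after $v$ of level at least $\ell(v)$ lies in $Z(v)$. Repeating from that node, we arrive at $z$ within $r$ steps. Hence $|W_r^\ell(v)|\le\sum_{j=0}^rD^{rj}\le2D^{r^2}$. $\square$

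### B.3 Proof of Lemma 4.2: Bounded Expansion

Take $\ell$ from Lemma 3.2, write $W=W_r^\ell$, and let $B$ bound $|W(v)|$. Count the walks of length at most $r$ from $v$ to $z$ on which all levels are at most $\ell(z)$. Since levels depend only on colours, this count is a pattern function of size $r+1$. It is non-zero exactly when $z\in W(v)$. By Lemma 3.1, $[z\in W(v)]$ has bounded size.

Call $\bar z=(z_1,\dots,z_j)$ a *chain* if $z_i\in W(z_{i'})\setminus\{z_{i'}\}$ for all $i<i'$. A chain has length at most $B$, and at most $B^B$ chains of a given length end at a given node. For $j\ge1$, the indicator of being a chain has bounded size.

Let $F$ be connected and $r$-short, with root $o$. By linearity, we may prescribe a colour for each node of $F$ and count the colour-preserving homomorphisms. Each node of $F$ then has a level.

Let $K\subseteq V(F)$ be connected, let $N(K)$ be its set of outside neighbours, and let $\alpha\colon N(K)\to\{1,\dots,j\}$. Define $f_{K,\alpha}(\bar z)$ as the number of colour-preserving homomorphisms $\pi\colon F[K]\to G$ such that

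- $(\bar z,\pi(p))$ is a chain for every $p\in K$;
- $\pi(p)$ is adjacent to $z_{\alpha(q)}$ for every edge $pq$ with $p\in K$ and $q\in N(K)$.

If $o\in K$, let $g_{K,\alpha}(\bar z,u)$ count those with $\pi(o)=u$. We show by downward induction on $j$ that $f$ (for $j\ge1$) and $g$ (for $j\ge0$) are pattern functions of bounded size. For $j=B$, both vanish.

Fix $p^*\in K$ of maximum level. Given $\pi$, put $z=\pi(p^*)$ and $Z=\pi^{-1}(z)$. Each $p\in K\setminus Z$ is joined to $p^*$ in $F[K]$ by a path of length at most $r$. Its image shows that $z\in W(\pi(p))$, so $(\bar z,z,\pi(p))$ is a chain. Therefore

$$f_{K,\alpha}(\bar z)=\sum_Z\sum_z\beta_Z(\bar z,z)\prod_{K'}f_{K',\alpha'}(\bar z,z).\tag{3}$$

Here $Z$ ranges over the independent subsets of $K$ that contain $p^*$, and $K'$ over the components of $F[K\setminus Z]$. The map $\alpha'$ sends nodes of $Z$ to $j+1$ and otherwise agrees with $\alpha$. The indicator $\beta_Z$ says that $(\bar z,z)$ is a chain and that $z$ has the colour and the adjacencies to $\bar z$ required by each node of $Z$. Conversely, every choice counted on the right combines to a unique $\pi$ with $\pi^{-1}(z)=Z$.

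All factors in (3) have bounded size and vanish off chains. By Lemma 3.1, their product has bounded size, however many components there are. The sums do not increase the size.

For $g$, there are two kinds of term. If $o\in Z$, multiply the product by $[z=u]$. Otherwise, omit the component $K'$ containing $o$ from the product, apply Lemma 3.1, and then multiply by $g_{K',\alpha'}(\bar z,z,u)$ using (R2). This completes the induction.

For $K=V(F)$ and $j=0$, the function $g$ is the required count, and (R4) applies. $\square$

### B.4 Proof of Lemma 4.4: Obstructions

We argue along a sequence of $r$-short graphs of clique number at most $w$. *Many* means a number that tends to infinity along the sequence, and *few* or *bounded* means one that stays bounded. To *thin* is to pass to a subsequence and keep many of the indices $i$. Extremal choices are made over all ways of thinning. If each index rules out few others, then we can thin so that no index rules out another.

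A *link* from $g\in X$ to a set $K$ is a path from $g$ that ends in $K$ and whose other nodes lie in $X$.

**Lemma B.1** (Hubs). *Let $X$ be connected. Let $K_i$ be many pairwise separated sets of bounded size, each meeting $X$ or having a neighbour in $X$. Let $\lambda$ be least such that some $g\in X$ has links of length at most $\lambda$ to many $K_i$. After thinning, there are shortest links $P_i$ from $g$ to $K_i$, all of length $\lambda\ge1$, such that the sets $K_i\cup(P_i-g)$ are pairwise separated.*

*Proof.* The number $\lambda$ exists because $X$ has diameter at most $r$. It is positive because the $K_i$ are disjoint. Discard the few indices with shorter links. Give the inner nodes of $P_i$ the positions $1,\dots,\lambda-1$, and give all nodes of $K_i$ the position $\lambda$.

Enumerate each set $K_i\cup(P_i-g)$ in order of position. By Ramsey's theorem, we may assume that the equalities and adjacencies between the $i$-th and $i'$-th sets are the same for all $i<i'$.

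Suppose that the sets are not separated. Then there are positions $a\le b$, with $a<\lambda$, such that the node $v$ at position $a$ in the first or last set is equal or adjacent to a node at position $b$ in every other set. In the case of equality, or if $a<b$, the node $v$ has links shorter than $\lambda$ to many $K_i$. Otherwise, the nodes at position $a$ form a large clique. Both are impossible. $\square$

Now take a sequence of counterexamples to Lemma 4.4 with $N\to\infty$, and call the disjoint sets $U_i$. We use the following consequence of Lemma B.1.

> $(*)$ Let $K_i$ be many pairwise separated connected sets of bounded size. Let $X,X'$ be separated connected sets, disjoint from all $K_i$, each with a neighbour in every $K_i$. Then the lengths obtained by applying Lemma B.1 to $X$ and then to $X'$ satisfy $\lambda+\lambda'\le3$.

Indeed, a shortest path between the two hubs within $P_i\cup K_i\cup P_i'$ must pass through $K_i$. Its length is thus at least $\lambda+\lambda'$. If this were at least four, then $m$ such paths would induce a long $m$-theta.

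**Step 1: systems.** A *system* consists of

- closed sets $A_1,\dots,A_k$ with empty intersection, not necessarily connected;
- many connected sets $K_i$ of bounded size, such that every node reaches few of them;
- nodes $e_{ij}\in A_j$ with a neighbour in $K_i$;
- for each $j$, a node $h_j$ that reaches all $e_{ij}$.

To build one, choose connected sets $K_i\subseteq U_i$ of bounded size that meet every $A_j$. A node that reaches $K_i$ lies in $U_i$, so it reaches only one of these sets. For each $j$ in turn, take paths within $A_j$ from each $K_i$ to one fixed node of $A_j$. After thinning, they have a common length at most $r$.

Consider the first position along these paths at which some single node reaches many of the path nodes, and thin to those indices. The last position qualifies, and the initial one does not. Let $e_{ij}$ be the node at this position, and add the earlier nodes of the path to $K_i$. This gives a system.

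Call $(e_{ij})_i$ the *column* $j$. Choose a system with $k$ minimum and, subject to this, with as many constant columns as possible. After thinning, the entries of each non-constant column are distinct, and the following hold.

- **(S1)** The $K_i$ are pairwise separated, and no $h_j$ reaches any of them. In particular, $e_{ij}\notin K_i$, and every edge between $K_i$ and $e_{ij}$ is directed towards $e_{ij}$.
- **(S2)** We have $e_{ij}\notin A_{j'}$ for $j'\ne j$. Otherwise, we could replace $A_j$ by $A_j\cap A_{j'}$ and delete column $j'$. As the sets are closed, entries of different columns are distinct and non-adjacent. By Ramsey's theorem and the clique bound, entries of one column are also non-adjacent.
- **(S3)** If column $j$ is non-constant, then every node of $A_j$ has neighbours in few $K_i$. Otherwise, that node could serve as a constant column. After thinning, $e_{ij}$ has no neighbour in $K_{i'}$ for $i'\ne i$.

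Whenever we choose a further node $h$, we discard the few $K_i$ that it reaches. Steps 2 and 3 apply when some column is non-constant.

**Step 2: one node reaches all non-constant columns.** Let $J$ be a largest set of non-constant columns such that some node $h$ reaches $e_{ij}$ for all $j\in J$ and many $i$. Thin to these indices.

Suppose that $j'\notin J$ is non-constant, and put $h'=h_{j'}$. By the maximality of $J$, we can thin and find $j\in J$ such that $h$ reaches no $e_{ij'}$ and $h'$ reaches no $e_{ij}$.

Let $X$ be the union of the directed paths from $h$ to the nodes $e_{ij}$. Define $X'$ likewise from $h'$ and the nodes $e_{ij'}$. A common node, or an edge between $X$ and $X'$, would give one of the excluded directed paths. So $X$ and $X'$ are separated. Since $X\subseteq A_j$ and $X'\subseteq A_{j'}$, (S3) gives $\lambda,\lambda'\ge2$. This contradicts $(*)$.

**Step 3: the pin and the hubs.** The node $h$ lies in $A_j$ for every non-constant column $j$. It misses some $A_{j_0}$, so column $j_0$ is constant. Call its entry $x$. Then $h$ does not reach $x$.

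Let $j$ be non-constant, and define $X\subseteq A_j$ as in Step 2. No node of $X$ reaches $x$, and by (S2) the node $x$ reaches no node of $X$. Thus $X$ is separated from $\{x\}$. By $(*)$ and (S3), we get $\lambda=2$.

Let $g_j\in X$ be the hub, and replace $e_{ij}$ by the middle node of its link to $K_i$. The result is again an extremal system, with $h_j=h$, so (S1)–(S3) hold after thinning.

Do this for every non-constant column. Each such column now has a node $g_j\in A_j$ adjacent to all its entries. The set $\{g_j\}$ is separated from $\{x\}$ and from every $K_i$. By (S2), $g_j$ is not an entry of another column.

**Step 4: the obstruction.** Let $Q_i\subseteq K_i$ be a minimal connected set in which each of $e_{i1},\dots,e_{ik}$ has a neighbour. It is not a clique, since a lowest node of a clique would reach every $e_{ij}$ and so lie in every $A_j$.

Let $a_i,a_i'$ be at maximum distance in $F[Q_i]$. They are non-adjacent, and neither is a cut node. By minimality, $a_i$ is the only neighbour in $Q_i$ of some $y_i=e_{ij}$. Likewise, $a_i'$ is the only neighbour in $Q_i$ of some $z_i=e_{ij'}$. Thin so that $j$ and $j'$ do not depend on $i$. A shortest $a_i$–$a_i'$ path in $F[Q_i]$ extends to an induced $y_i$–$z_i$ path $L_i$ of length at least four.

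If both columns are constant, the paths $L_i$ induce a long theta. Otherwise, suppose that $j$ is non-constant, and put $g=g_j$.

If $x$ is non-adjacent to $a_i$ for many $i$, continue $g,y_i,a_i$ along a shortest path through $Q_i$ to $x$. These paths induce a long theta. So we may assume that $x$ is adjacent to every $a_i$. In particular $x\ne z_i$, and by (S2) it is adjacent to neither $y_i$ nor $z_i$. After thinning, one of the following cases holds.

1. The node $g$ is adjacent to every $z_i$. The cycles $g+L_i$ and the pin $x$ induce a rose.
2. It is adjacent to no $z_i$, and column $j'$ is constant. The paths $g+L_i$ induce a long theta.
3. Column $j'$ is non-constant, and $g'=g_{j'}$ is adjacent to every $y_i$. The cycles $g'+L_i$ and the pin $x$ induce a rose.
4. Column $j'$ is non-constant, $g$ is adjacent to no $z_i$, and $g'$ is adjacent to no $y_i$. If $g$ and $g'$ are non-adjacent, the paths $g+L_i+g'$ induce a long theta. Otherwise they close into cycles that share the edge $gg'$, and these induce a rose with pin $x$.

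Each case yields more than $m$ paths or cycles, which is a contradiction. $\square$

### B.5 Proof of Lemma 4.3: Bounded Degeneracy

Apply Lemma 3.2 with radius $1$. Let $O(v)$ be the set of nodes that $v$ reaches in at most $r$ steps. Its size has a bound $B$. As in Section B.3, $[z\in O(v)]$ is a pattern function of bounded size. Call a tuple *guarded* if all its entries lie in one set $O(v)$.

**Guarded products.** *Take any number of pattern functions of bounded size in the same boundedly many variables $\bar z$. Their product, multiplied by $[\bar z\text{ is guarded}]$, has bounded size.*

To prove this, put $\gamma(\bar z,v)=\prod_i[z_i\in O(v)]$ and $\nu(\bar z)=\sum_v\gamma(\bar z,v)$. For factors $f_1,\dots,f_n$, the required function is

$$\sum_{v}\gamma(\bar z,v)\,\frac{f_1(\bar z)\cdots f_n(\bar z)}{\nu(\bar z)},$$

where terms with $\gamma=0$ are read as $0$. The summand is a function of $\gamma,\gamma\nu,\gamma f_1,\dots,\gamma f_n$. These are supported on boundedly many tuples for each $v$, so Lemma 3.1 applies.

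**Folding.** Let $F$ be as in the lemma, with root $o$. Prescribe colours, and hence levels, for its nodes. We may assume that a colour-preserving homomorphism exists, so $F$ has clique number at most $d+1$.

Let $R(p)$ be the set of nodes that $p$ reaches in $F$. A shortest directed path is induced, because a chord would be directed forwards. Hence $\pi(R(p))\subseteq O(\pi(p))$ for every colour-preserving homomorphism $\pi$.

Let $\sim_\pi$ be the equivalence relation generated by the pairs $q,q'$ that lie in a common set $R(p)$ and satisfy $\pi(q)=\pi(q')$. Fix a relation $\sim$ that arises in this way. By linearity, it suffices to count the homomorphisms with $\sim_\pi$ equal to $\sim$. Write $\bar p$ for the class of $p$, and $e(p)$ for the set of classes that meet $R(p)$. Then $|e(p)|\le B$.

These homomorphisms correspond to the maps $\xi$ from classes to $V$ that induce a colour-preserving homomorphism and are injective on every $e(p)$. Indeed, the generating pairs of such a map are the $\sim$-equivalent pairs in a common $R(p)$, and these generate $\sim$. The number to be computed is therefore

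$$\sum_{\xi:\ \xi(\bar o)=u}\ \prod_{p\in V(F)}\beta_p(\xi|_{e(p)}).\tag{4}$$

Here $\beta_p$ indicates that $\xi$ maps $e(p)$ injectively into $O(\xi(\bar p))$, that $\xi(\bar p)$ has the colour of $p$, and that $\xi(\bar p)$ is adjacent to $\xi(\bar q)$ whenever $p\to q$. Each $\beta_p$ has bounded size and vanishes off guarded tuples.

For a class $X$, put $A(X)=\{p:X\in e(p)\}$. This set is closed, and it is connected by the definition of $\sim_\pi$. Let $\Gamma$ be the graph on the classes in which distinct $X,Y$ are adjacent when $A(X)\cap A(Y)\ne\emptyset$. It is connected, and each $e(p)$ is a clique of $\Gamma$.

**Paths in $\Gamma$ have bounded length.** For each edge $XY$, choose $p_{XY}\in A(X)\cap A(Y)$. For each walk $X,Y,X'$, choose a path in $A(Y)$ of length at most $r$ from $p_{XY}$ to $p_{YX'}$.

Put $n=r+4$. For a walk $X_1,\dots,X_n$ in $\Gamma$, let $P_i$ be the path chosen for $X_{i-1},X_i,X_{i+1}$, where $2\le i\le n-1$. Call the walk *clean* if $P_i\cap A(X_j)=\emptyset$ whenever $|i-j|\ge2$.

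No clean walk exists. The union of its paths would be connected. Since the sets $A(X_j)$ are closed, $P_i$ and $P_j$ would be separated whenever $|i-j|\ge2$. The union would thus induce a graph of diameter at least $n-3>r$.

An induced $n$-node path in $\Gamma$ is clean. A sufficiently large biclique subgraph also contains a clean walk. To see this, choose the $X_i$ independently and uniformly from alternate sides, and note that each $P_i$ meets at most $(r+1)B$ sets $A(X)$.

By the theorem of Galvin, Rival and Sands [11], a graph with no induced $n$-node path and no $K_{t,t}$ subgraph has paths of length bounded in terms of $n$ and $t$. This proves the claim.

**Evaluation.** Take a depth-first search tree of $\Gamma$ rooted at $\bar o$. It has bounded depth, and each $e(p)$ lies on one branch. For a class $X$, let $T_X$ be its subtree, and let $\partial X$ be the set of neighbours of $T_X$ outside $T_X$. These are ancestors of $X$, and they include its parent if $X$ is not the root.

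Call a non-root class $X$ *covered* if $\partial X\subseteq e(p)$ for some $p$. For each covered $X$, insert into (4) the factor $[\xi|_{\partial X}\text{ is guarded}]$. This changes nothing, because $\beta_p$ already enforces it.

Now evaluate (4) from the leaves upwards. At $X$, multiply the results of its children, the inserted factors of its covered children, and those $\beta_p$ for which $X$ is the deepest class of $e(p)$. Then sum over $\xi(X)$, unless $X$ is the root. The result is a function of $\xi|_{\partial X}$, or of $u$ at the root. Every factor at this step involves the variable $\xi(X)$.

Group the factors $\beta_p$ and the covered children by their variable sets. There are boundedly many groups, and each is a guarded product.

It remains to bound the number of uncovered children. Consider uncovered children $X_i$ with the same boundary $\partial$, and put $U_i=\bigcup_{Z\in T_{X_i}}A(Z)$. These sets are closed and connected. They are pairwise disjoint, since $\Gamma$ has no edge between sibling subtrees. Each meets $A(Y)$ for every $Y\in\partial$. Finally, $\bigcap_{Y\in\partial}A(Y)=\emptyset$, because the children are uncovered. Lemma 4.4 bounds their number, and there are boundedly many choices of $\partial$.

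Each step thus multiplies boundedly many functions of bounded size. The depth is bounded, so (4) is a pattern function of bounded size, and (R4) applies. $\square$

### B.6 Proof of Theorem 4.1: Sufficiency

Take two inputs from the class, and let $G$ be their disjoint union. It obeys the same bounds on degree, clique number and weak colouring numbers. We use $\mathcal S_s^\bullet$ with $s$ large. By Section 2.4, it suffices to show that $c$ determines every connected $F\in\mathcal F$.

It is enough to treat the blocks of $F$, which belong to $\mathcal F$. Indeed, take an end block that does not contain the root, except possibly as its cut node. If $c$ determines this block, then its contribution is a function of the colour of the image of the cut node. We absorb it into the weight of that node and repeat. This is the chain rule of [13].

Bridges are covered by (R4), and so are all blocks in item 1. In item 2, the inputs have bounded clique number. A block with a larger clique contributes zero, and the other blocks have bounded size. Items 3 and 4 follow from Lemmas 4.3 and 4.2.

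For item 5, write the count of a block as a sum of injective counts of its quotients. Every image lies in a ball of bounded size, so only quotients of bounded size contribute. Now apply (R3) and (R4). $\square$

### B.7 Proof of Theorem 4.1: Necessity in Items 4 and 5

In the constructions below, every node has a *label*, encoded as its feature. A *fibre* is the set of nodes with one label. With suitable $\mu$, the number (1) counts the label-preserving homomorphisms from a labelled pattern.

**Lemma B.2** (Twists). *Let $H_\emptyset$ and $H_t$, for $t\in T$, be graphs on the same labels. Suppose that each label "sees" at most two elements of $T$, and that the following hold.*

- *(a) $H_t$ and $H_\emptyset$ induce the same graph on the nodes whose labels do not see $t$.*
- *(b) If a label sees neither $t$ nor $t'$, then some label-preserving isomorphism $H_t\to H_{t'}$ fixes its fibre pointwise.*

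*If $|T|>2s$ and the label of $u$ does not see $t$, then no DHN with patterns of at most $s$ nodes distinguishes $H_\emptyset^u$ from $H_t^u$.*

*Proof.* We use induction on the layers, for all $u$ and $t$ at once. Split (1) according to the labels of the images of the pattern nodes. For one such assignment, choose $t'$ seen by none of its labels. By (b), its contribution at $u$ is the same in $H_t$ and $H_{t'}$. By (a) and induction, it is the same in $H_{t'}$ and $H_\emptyset$. $\square$

To refute countability, it therefore suffices to find such families with $|T|$ arbitrarily large, each with a connected labelled $F\in\mathcal F$ that maps to $H_\emptyset$ but to no $H_t$.

**Rings.** Let $F$ have a Hamiltonian cycle and a proper colouring $\chi$. Let $\varphi\colon V(F)\to\mathbb Z_n$, with $n\ge3$, change by $0$ or $\pm1$ along each edge of the cycle and wind around $\mathbb Z_n$ once. Label $p$ by $(\varphi(p),\chi(p))$. Let $T$ be the set of pairs $\{i,i+1\}$. A label $(i,a)$ sees the two pairs that contain $i$.

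The graph $H_t$ has nodes $(i,a,b)$, where $(i,a)$ is a label and $b\in\mathbb F_2$. Join $(i,a,b)$ to $(i',a',b')$ when $F$ has an edge with these two labels, subject to

$$b+b'=[\{i,i'\}=t]\qquad\text{whenever } i-i'\in\{0,\pm1\}.$$

Define $H_\emptyset$ in the same way, with right-hand side $0$. Condition (a) is clear. For (b), flip the bits on the arc between $t$ and $t'$ that avoids the given label. Setting all bits to $0$ maps $F$ to $H_\emptyset$. No map to $H_t$ exists, because the Hamiltonian cycle crosses $t$ an odd number of times.

**Item 5.** Suppose that $u,v$ have a large distance $N$ in a member of $\mathcal F_2$. Let $F$ be induced by a shortest cycle through $u$ and $v$. Both $u$–$v$ arcs are induced paths, so $F$ has a proper 4-colouring.

Define $\varphi(p)=\pm\min\{\mathrm{dist}(u,p),N\}\in\mathbb Z_{2N}$, with one sign for each arc. Adjacent nodes have distances from $u$ that differ by at most one. The ring construction therefore gives graphs of degree at most $48$. Since $N$ can be arbitrarily large, $\mathcal F$ is not countable on this class.

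**Item 4.** A *fan* is a graph formed by an induced path and one further node adjacent to both its ends, and possibly to other nodes of the path. Cycles are fans.

If $\mathcal F$ contains arbitrarily large fans, apply the ring construction with $\varphi$ the position on the Hamiltonian cycle. Deleting two nodes leaves a union of paths, so the resulting graphs have treewidth at most three.

Otherwise, let $\kappa\ge1$ bound the length of the path in every fan of $\mathcal F$. Let $Q=v_0\cdots v_n$ be an induced path in a member of $\mathcal F_2$. A node outside $Q$ has at most $\kappa+1$ neighbours on $Q$, since it forms a fan with the subpath between its extreme neighbours.

Let $S$ be a connected set disjoint from $Q$, and let $v_a,v_b$ be consecutive among its neighbours on $Q$. If $b-a\ge2$, then $v_a\cdots v_b$ and a shortest connection through $S$ form an induced cycle. Hence $b-a\le\kappa$. The neighbours of $S$ on $Q$ therefore span at most $\kappa(\kappa+1)|S|$ edges of $Q$.

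Split a shortest $v_0$–$v_n$ path at its visits to $Q$. The preceding bound gives $n\le\kappa(\kappa+1)\,\mathrm{dist}(v_0,v_n)$. So arbitrarily long induced paths in $\mathcal F_2$ force unbounded diameter, and the construction for item 5 applies. $\square$

Both cases use input classes of bounded expansion. Condition 4 is thus also necessary in items 1–3.

### B.8 Proof of Theorem 4.1: Necessity in Item 3

Let $F\in\mathcal F$ be a long $m$-theta or an $m$-rose, with $m$ large. In a theta, label the two ends $y,z$, and put $\Lambda=\{y,z\}$. In a rose, label the two neighbours of the centre on each cycle by $y$ and $z$, using $z$ for the shared neighbour if there is one, and put $\Lambda=\{x,y,z\}$. All other nodes are their own labels.

In both cases, the labels form $m$ paths from $y$ to $z$, each with at least three inner labels. Put $T=\{1,\dots,m\}$. The inner labels of path $i$ see $i$, and the other labels see nothing.

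For each $v\in\Lambda$, introduce a variable $\xi_v\in\mathbb F_2^m$ whose coordinates sum to $0$. For each $i$, introduce $\sigma_i\in\mathbb F_2^\Lambda$ whose coordinates sum to $[i=t]$, or to $0$ for $H_\emptyset$. Labels *hold* variables as follows.

- Each $v\in\Lambda$ holds $\xi_v$. The centre of a rose holds $\xi_y$ and $\xi_z$.
- Every inner label of path $i$ holds $\sigma_i$, and also $\xi_x$ in a rose.
- The first inner label also holds $\xi_y$, and the last also holds $\xi_z$.

The fibre of a label consists of the assignments to its variables that satisfy $\sigma_i(v)=\xi_v(i)$ whenever both variables are held. Adjacent labels hold nested sets of variables, and we join each assignment to its restriction.

These graphs are 3-degenerate. In any subgraph, take a node that holds the most variables. It has at most one neighbour in each adjacent fibre. If its label lies in $\Lambda$, it has no neighbour in the subgraph. Otherwise, there are at most three adjacent fibres.

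Condition (a) of Lemma B.2 is clear. For (b), note that every label omits some $\xi_v$. Flip coordinates $t$ and $t'$ of this variable, and flip $\sigma_t(v)$ and $\sigma_{t'}(v)$. This is the required isomorphism.

The zero assignment maps $F$ to $H_\emptyset$. A map to $H_t$ would give each variable a single value, because the nodes of $F$ that hold it form a connected set. Then $\sum_{v\in\Lambda}\xi_v(i)=[i=t]$ for all $i$. Summing over $i$ gives $0=1$. $\square$

### B.9 Proof of Theorem 4.1: Necessity in Items 1 and 2

**Item 2.** By Section B.7, we may assume that the members of $\mathcal F_2$ are $r$-short. Suppose that some of clique number at most $w$ are arbitrarily large. They have bounded diameter, so by Ramsey's theorem they contain a node $h$ with many pairwise non-adjacent neighbours $v_i$.

Apply Lemma B.1 with $K_i=\{v_i\}$ and $X=V(F)\setminus\{h\}$. Follow each link from $g$ until its first node, other than $g$, that is adjacent to $h$, and then step to $h$. After thinning, these paths have one length $\lambda\ge2$, and the edge $gh$ is always present or always absent.

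Let $\Theta_a$ be the graph formed by two ends and $a$ such paths, with the edge between the ends if it is present. Then $\Theta_a\in\mathcal F$ for all $a\ge0$. Label each node by its position in $\{0,\dots,\lambda\}$.

Fix $s\ge\lambda$, and put $n=s+1$. Let $\mathbb G$ be the free group with generators $\tau_{I,p}$, for $I\subseteq\{1,\dots,n\}$ and $p\in V(\Theta_{|I|})$. For $\varepsilon\in\{0,1\}$, define an infinite graph $T_\varepsilon$ on $\mathbb G\times\{0,\dots,\lambda\}$. For every $\gamma\in\mathbb G$ and every $I$ with $|I|\equiv\varepsilon\pmod2$, insert a copy of $\Theta_{|I|}$ that places $p$ at $(\gamma\tau_{I,p},\mathrm{label}(p))$.

The group acts transitively on each fibre, and each node plays every available role $(I,p)$ of its label exactly once. The incidence graph of nodes and copies is a forest, since a cycle would give a non-empty reduced word equal to the identity. Hence every block lies in one copy, and $T_\varepsilon$ has treewidth at most two.

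Let $P^\bullet$ be a connected labelled pattern. Let $N_\varepsilon(P^\bullet)$ count its label-preserving homomorphisms to $T_\varepsilon$, with the root at a fixed node of the right label. We claim that $N_0(P^\bullet)=N_1(P^\bullet)$ whenever $P$ has at most $s$ nodes, and we use induction on its size.

A single node is trivial. If $P$ has a cut node, then its count factorises into smaller counts by transitivity. Otherwise $P$ is an edge or is 2-connected. By Möbius inversion and induction, it suffices to compare the injective counts. These are

$$\sum_{|I|\equiv\varepsilon}\mathrm{inj}(P,\Theta_{|I|}),$$

where $\mathrm{inj}$ counts unrooted injective label-preserving homomorphisms. Sorting these by the number of paths used shows that $\mathrm{inj}(P,\Theta_a)$ is a polynomial in $a$ of degree at most $s<n$. Its alternating sum over all $I$ vanishes, which proves the claim.

In contrast, root $\Theta_j$ at its end of label $0$. Then $N_\varepsilon(\Theta_j^\bullet)=\sum_v\nu(v)^j$. Here $\nu(v)$ counts the paths with labels $0,1,\dots,\lambda$ from the root to $v$, and $v$ must be adjacent to the root if $\Theta_j$ has the extra edge.

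We have $\nu(v)\ge2$ only when the root and $v$ are the ends of one copy, and then $\nu(v)=|I|$. The maximum of $\nu$ is thus $n$ for one parity and $n-1$ for the other. So the two counts differ for large $j$.

It remains to make the graphs finite. Free groups are residually finite, so $\mathbb G$ has a finite quotient that is injective on the elements of word length at most $2s+2$. Use it in place of $\mathbb G$ to obtain graphs $G_{s,0}$ and $G_{s,1}$. Their balls of radius $s$ are those of $T_0$ and $T_1$, so all the rooted counts above are unchanged.

Each fibre is an orbit, and all fibres have the same size. The counts of disconnected labelled patterns with at most $s$ nodes therefore also agree. By induction on layers, every DHN with patterns of at most $s$ nodes computes the same function of the label on both graphs. It cannot count $\Theta_j$.

For every radius $\rho$, all but finitely many graphs $G_{s,\varepsilon}$ have radius-$\rho$ balls of treewidth at most two. Their class has locally bounded treewidth and is therefore nowhere dense.

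**Item 1.** Suppose that $\mathcal F_2$ has members of unbounded size. By item 2, we may assume that $\mathcal F$ contains every clique $K_m$. Use the graphs of [7, 16], with $T=V(K_m)$ and each label seeing only itself.

The fibre of $p$ consists of the sets of edges at $p$ whose size has parity $[p=t]$, or even size in $H_\emptyset$. Sets in the fibres of distinct $p,q$ are adjacent when they agree on the edge $pq$. Condition (a) is clear, and toggling the edge $tt'$ proves (b). The empty sets map $K_m$ to $H_\emptyset$, while the handshake lemma excludes a map to $H_t$. $\square$

### B.10 Proof of Corollary 4.7

For $t\le2$, the graphs are edgeless. For $t=3$, they are the disjoint unions of cliques. For $t\ge4$, they include every $K_{2,m}$. Theorem 4.1 gives the first two statements, and its item 4 gives the last.

A long 3-theta has an induced 9-node path: take one of its paths and extend it by two nodes at each end, along the other two paths. A 2-rose also has one: take the centre and four consecutive nodes on each cycle, avoiding the shared edge if there is one. So condition 3 holds for $t\le9$.

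Finally, consider the theta whose $m$ paths all have length four. An induced path through zero, one or two of its ends has at most three, seven or nine nodes, respectively. So condition 3 fails for $t\ge10$. $\square$
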